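# Spurious local maxima and the sharp superlevel threshold of the Subspace Power Method for random overcomplete tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Subspace Power Method (SPM) decomposes a symmetric tensor of order $2n$, length $D$ and rank $K$ by maximizing a polynomial on the sphere whose global maxima are the tensor components. For random components, Kileel, Klock and Pereira excluded spurious local maxima everywhere when $K\le cD$, and in a superlevel set at higher ranks. They asked whether the superlevel condition can be dropped in the absence of noise. We show that it cannot. Fix $n\ge2$, let the components be independent and uniform on the sphere, and let $D\operatorname{polylog}D\le K\le D^n/\operatorname{polylog}D$. With probability tending to one, the noiseless SPM objective then has a local maximum that is nearly orthogonal to every component. In the same setting, the highest spurious local maximum has $1+o(1)$ times the mean objective value of a random starting point, which is $\Theta(K/D^n)$. Thus the known global guarantee is tight up to logarithmic factors, and the best possible superlevel condition is determined to leading order.

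## 1 Introduction

Estimating a latent variable model from its moments often comes down to writing a symmetric tensor as
$$\mathbf T=\sum_{i=1}^K\lambda_i a_i^{\otimes 2n},\qquad a_i\in\mathbb S^{D-1}.$$
Practical algorithms look for one component $a_i$ at a time by local search on the sphere. The classical power method maximizes $\langle \mathbf T,x^{\otimes 2n}\rangle$, whose maximizers are biased when the components are correlated. The Subspace Power Method of Kileel and Pereira [8] removes this bias. It reads off $\mathcal A=\operatorname{Span}\{a_1^{\otimes n},\dots,a_K^{\otimes n}\}$ from a flattening of $\mathbf T$ and solves
$$\max_{x\in\mathbb S^{D-1}}F(x),\qquad F(x):=\|P(x^{\otimes n})\|^2,\tag{SPM-P}$$
where $P$ is the orthogonal projector onto $\mathcal A$. For generic components and $K\le\binom{D+n-1}{n}-D$, the global maximizers are exactly the points $\pm a_i$. We call any other local maximum or second-order critical point *spurious*. This paper asks whether random instances have spurious local maxima, and how high these can lie.

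**Prior theory.** The closest work is that of Kileel, Klock and Pereira [7]. For random components and $K\le cD$, they show that there are no spurious local maxima [7, Thm. 7, Rem. 8]. For $K\log^nK=o(D^n)$, they show that there are none above the level $CK\log^n(K)/D^n$ [7, Thm. 16], under a Gram matrix hypothesis that they verify for $n=2$. They ask whether this level restriction is needed when there is no noise. In experiments, randomly started SPM almost always finds a component [7, 8], although [8] reports a tensor with $D=4$, $n=2$, $K=5$ that has a non-global local maximum.

For the classical quartic objective, Ge and Ma [6] exclude spurious local maxima above $1+O(\sqrt{D/K})$ times the mean value, and leave open what happens below it. Wu and Zhou [15] prove that classical power iteration needs polynomially many steps in an overcomplete regime, which does not produce a local maximum. For the spiked Gaussian tensor model, the Kac–Rice formula gives the expected number of local maxima [2]. None of these results covers (SPM-P). Its objective involves the inverse of a $K\times K$ Gram matrix, so it is neither Gaussian nor a sum of independent terms.

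**Main contributions.** We treat every fixed $n\geq 2$, uniform random components, and all ranks from $D\operatorname{polylog}D$ to $D^n/\operatorname{polylog}D$. Theorem 3 shows that spurious local maxima exist with probability tending to one, which answers the question of [7] in the negative. Theorem 5 shows that no spurious second-order critical point lies above $1+o(1)$ times the mean of $F$. The local maxima of Theorem 3 reach this level, so the threshold is sharp.

The existence proof does not count critical points. We maximize $F$ over the points that are nearly orthogonal to all components, and show that no constraint is active at the maximum.

## 2 Notation

**Vectors and matrices.** We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a tensor, and the spectral norm of a matrix or operator. We call $A=[a_1|\cdots|a_K]$ a *configuration*.

**Tensors.** Let $\mathbb V$ be the space of symmetric tensors of order $n$ and length $D$, and abbreviate $x^n=x^{\otimes n}$. We identify $S\in\mathbb V$ with the function $S(a)=\langle S,a^n\rangle$ on the sphere. Its spherical gradient is $\nabla S$. The norms $\|S\|_{L^2}$ and $\|S\|_\infty$ refer to the uniform probability measure.

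**Other.** We put $\ell=\log D$. The constants $C,c>0$ depend only on $n$ and may change from line to line. Asymptotic statements are for $D\to\infty$ with $n$ fixed, uniformly in $K$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $D^{-\omega(1)}$.

## 3 The SPM program with random components

Throughout, $n\ge2$, the vectors $a_1,\dots,a_K$ are independent and uniform on $\mathbb S^{D-1}$, and
$$D\,\ell^{\kappa}\le K\le D^n\ell^{-\kappa},\tag{1}$$
where $\kappa=\kappa(n)$ is a sufficiently large constant.

**SPM iteration.** The algorithm applies the map
$$x\mapsto\frac{x+\beta\,P(x^n)\cdot x^{n-1}}{\|x+\beta\,P(x^n)\cdot x^{n-1}\|},\tag{2}$$
where the dot denotes contraction. For small enough step size $\beta>0$, this map never decreases $F$ [8].

**Preparatory material.** We use the following form of the second-order condition.

**Proposition 1** ([7, Prop. 3]). *If $x$ is a second-order critical point of (SPM-P) and $y\in\mathbb S^{D-1}$, then*
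$$n\|P(x^{n-1}\otimes y)\|^2+(n-1)\langle Px^n,x^{n-2}\otimes y^2\rangle\le\big(1+2(n-1)\langle x,y\rangle^2\big)F(x).$$

By rotational invariance, $\bar F:=\mathbb EF(x)$ is the same for all unit vectors $x$. It is the mean objective value of a random starting point. The next lemma gives its order, as predicted in [7, Rem. 17].

**Lemma 2.** *Under (1), we have $n!-o(1)\le D^n\bar F/K\le(2n-1)!!+o(1)$. If $n=2$, then $\bar F=(2+o(1))K/D^2$.*

## 4 Main results

### 4.1 Existence of spurious local maxima

Consider the region
$$\Omega=\Big\{x\in\mathbb S^{D-1}:\ \max_i|\langle a_i,x\rangle|\le \ell/\sqrt D\Big\}.$$

**Theorem 3 (Main existence result).** *Under (1), the following holds with probability $1-o(1)$. Every $x\in\Omega$ with $F(x)\ge\max_\Omega F-D^{-n}$ satisfies*
$$\max_i|\langle a_i,x\rangle|\le\frac{\ell}{2\sqrt D}.$$
*In particular, every maximizer $x^*$ of $F$ over $\Omega$ is a spurious local maximum of (SPM-P). Its value satisfies $|F(x^*)-\bar F|\le\ell^C\sqrt{KD}/D^n$.*

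Together with [7, Thm. 7], this places the first rank at which spurious local maxima are typical between $cD$ and $D\ell^\kappa$. The maxima also trap the algorithm and survive small noise.

**Corollary 4.** *On the event of Theorem 3, the following hold.*

1. *If the map (2) never decreases $F$, then there is a nonempty open set of starting points whose iterates stay in $\Omega$ forever.*
2. *For every orthogonal projector $\hat P$ with $\|\hat P-P\|\le D^{-n}/2$, the function $\|\hat Px^n\|^2$ has a local maximum on the sphere that lies in $\Omega$.*

### 4.2 The sharp superlevel threshold

**Theorem 5 (Matching upper bound).** *Under (1), w.o.p. every second-order critical point $x$ of (SPM-P) with*
$$F(x)>\bar F+\ell^C\sqrt{KD}/D^n$$
*is one of $\pm a_1,\dots,\pm a_K$.*

The exponent $C$ does not depend on $\kappa$. By Lemma 2, the error terms in both theorems are therefore $o(\bar F)$, which gives the following.

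**Corollary 6.** *Assume (1) and fix $\epsilon>0$. With probability $1-o(1)$, the set $\{F\ge(1+\epsilon)\bar F\}$ contains no spurious second-order critical point, while $\{F\ge(1-\epsilon)\bar F\}$ contains a spurious local maximum. For tensors of order four, the threshold is $(2+o(1))K/D^2$.*

**Remark 7 (Random restarts).** A uniform starting point lies in $\Omega$ w.o.p., and then its value is at most $F(x^*)$. So with probability $1-o(1)$, none of polynomially many random starting points lies in a superlevel set free of spurious local maxima.

**Remark 8 (Scope).** The results are asymptotic and $\kappa$ is not optimized, so they do not conflict with experiments in moderate dimension. We do not count the spurious local maxima or estimate the size of their basins.

## 5 Conclusion

For random components and ranks in the range (1), the superlevel condition of [7] can be lowered to $(1+o(1))\bar F$ and no further. The inverse Gram matrix in the SPM objective removes the bias of the global maxima, but spurious local maxima remain. Three questions are left open:

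- Do spurious local maxima already appear at $K=CD$?
- Does Theorem 3 extend to ranks proportional to $D^n$?
- How likely is the iteration (2), started at random, to converge to a spurious local maximum?

---

# Supplementary material

**Organization.**

- Section A: Overview of the proofs
- Section B: Setup and standard facts
- Section C: Preparatory results on random configurations, and proof of Lemma 2
- Section D: Technical tools
- Section E: Proof of Theorem 3 and Corollary 4
- Section F: Proof of Theorem 5

## A Overview of the proofs

The proof of Theorem 3 has three steps.

First, we compare $P$ with $\mathbb EP$ uniformly over product tensors. This shows that adding a fresh component $a$ raises $D^nF(x)$ by about $\varphi(\sqrt D\langle a,x\rangle)$, where $\varphi$ is an even polynomial with Gaussian mean $\gamma$. The error is small on subsets of $\Omega$ of small Gaussian width.

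Second, we show that the near-maximizers of $F$ in $\Omega$ have small Gaussian width. By exchangeability, adding $m$ components raises the expected constrained maximum of $D^nF$ by at most about $m\gamma$. If the set of near-maximizers were wide, we could gain more by choosing a point in it after seeing the new components. Probing near-maximizers with independent randomness is an idea from the study of Gaussian fields [3, 4, 5]. Here new components supply that randomness, as in the cavity method.

Third, we remove $a_i$. The constrained maximizer belongs to a narrow set of near-maximizers that is independent of $a_i$, so the $i$-th constraint is inactive.

For Theorem 5 we follow [7] and test the second-order condition against the most correlated component. The improvement comes from the exact cancellation of the terms involving $\mathbb EP$.

## B Setup and standard facts

Put
$$\eta=\max\{D/K,\ K/D^n,\ 1/D\}^{1/4}\le\ell^{-\kappa/4}.$$
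No constant $C$ below depends on $\kappa$. We choose $\kappa$ last, so that each of the finitely many expressions $\ell^C\eta$ is at most $\ell^{-2n-3}$. We write $X\prec Y$ if $|X|\le\ell^CY$ w.o.p., uniformly in all deterministic parameters. Polynomially many such bounds hold simultaneously w.o.p. Their exceptional events contribute $D^{-\omega(1)}$ to the mean of any variable with second moment at most $D^C$, and we drop these contributions. Maximizers are always chosen measurably.

**Projectors.** Let $Q=\mathrm{Id}-P$ on $\mathbb V$, $\bar P=\mathbb EP$ and $\bar Q=\mathbb EQ$. The Gram matrix $G=(\langle a_i,a_j\rangle^n)_{ij}$ is almost surely invertible. Let $\lambda$ be its least eigenvalue. Define $\sigma(S)\in\mathbb R^K$ by $PS=\sum_i\sigma_i(S)a_i^n$. Then
$$\lambda\|\sigma(S)\|^2\le\|PS\|^2\le\lambda^{-1}\sum_iS(a_i)^2.\tag{S.1}$$
A subscript $-i$ refers to the configuration without $a_i$. With $b_i=Q_{-i}a_i^n$ and $d_i=\|b_i\|^2=1/(G^{-1})_{ii}\in[\lambda,1]$, we have
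$$P=P_{-i}+\frac{b_ib_i^\top}{d_i},\qquad\sigma_i(S)=\frac{(Q_{-i}S)(a_i)}{d_i},\qquad\langle S,(P-P_{-i})S\rangle=d_i\sigma_i(S)^2.\tag{S.2}$$
Sections C and D use (1) only up to constant factors. We may therefore apply them to any number $k\in[K/2,2K]$ of components, which we indicate by a subscript $k$.

**Normalization.** For $\|x\|\le1$ put
$$t_j(x)=\sqrt D\langle a_j,x\rangle,\qquad J(x)=\{j:|t_j(x)|>\ell\},\qquad S_x=D^{n/2}x^n.$$
Let $H(x)=\langle S_x,PS_x\rangle=D^nF(x)$ and $\bar H=D^n\bar F$. The set $\mathcal B=\{\|x\|\le1:J(x)=\emptyset\}$ is convex, and $\Omega=\mathcal B\cap\mathbb S^{D-1}$. For every configuration, an independent uniform vector lies in $\Omega$ w.o.p. The Gaussian width of a compact set $Z$ is $w(Z)=\mathbb E\max_{x\in Z}\langle g,x\rangle$, where $g\sim N(0,\mathrm{Id}_D)$.

**Admissible tensors.** A *product* is a tensor $S=D^{n/2}\operatorname{Sym}(x_1\otimes\cdots\otimes x_n)$ whose factors $x_k$ lie in the unit ball. For a product we put $J(S)=\bigcup_kJ(x_k)$. We also use $S_*=K\,\mathbb Ea_1^n$, with $J(S_*)=\emptyset$. Products and $S_*$ are called *admissible*, and for them we define
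$$h(S)^2=\sum_{j\in J(S)}(\bar QS)(a_j)^2.$$

We use the following standard facts.

**(F1) Polynomials.** Bernstein's inequality on great circles gives $\|\nabla S(a)\|\le n\|S\|_\infty\le n\|S\|$. The spectrum of the spherical Laplacian gives $\|\nabla S\|_{L^2}\le C\sqrt D\|S\|_{L^2}$. Under the uniform or the Gaussian measure, a polynomial $f$ of degree $d$ satisfies $\|f\|_{L^p}\le(p-1)^{d/2}\|f\|_{L^2}$ for $p\ge2$ (see [1] for the sphere). Hence $\|f\|_{L^2}\le C\|f\|_{L^1}$ for $d\le2n$. For uniform $a$, it also follows that $S(a)\prec\|S\|_{L^2}$ and $\|\nabla S(a)\|\prec\sqrt D\|S\|_{L^2}$.

**(F2) Concentration** [10]. Give $(\mathbb S^{D-1})^k$ the Frobenius distance. A $1$-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-cDr^2}$. The $r$-neighborhood of a set of measure at least $1/2$ has measure at least $1-Ce^{-cDr^2}$.

**(F3) Matrix Chernoff bound.** Let $X$ be a sum of independent positive semidefinite matrices of size at most $D^n$ and norm at most $\rho$. Then w.o.p.
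$$\tfrac12\mathbb EX-2\rho\ell^2\,\mathrm{Id}\preceq X\preceq2\mathbb EX+2\rho\ell^2\,\mathrm{Id}.$$
This is [12, Thm. 1.1], applied after adding $\lceil\ell^2\rceil$ copies of $\rho\,\mathrm{Id}$ and conjugating the sum to have mean $\mathrm{Id}$.

**(F4) Talagrand's comparison theorem** [14, Secs. 8.5–8.6]. Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. If a centered process on $Z\subseteq\mathbb S^{D-1}$ satisfies $\|X_x-X_y\|_{\psi_2}\le\|x-y\|$, then $\sup_{x,y}|X_x-X_y|\le C(w(Z)+\ell)$ w.o.p.

**(F5) Restricted isometry** [13, Thm. 5.65]. W.o.p. every submatrix of $A$ with at most $\lceil D\ell^{-3/2}\rceil$ columns has norm at most $1+\ell^{-1/8}$.

## C Preparatory results on random configurations

Let $\Pi$ be the orthogonal projector of $\mathbb V$ onto the space $\mathcal H$ of spherical harmonics of degree $n$. Recall that $\dim\mathcal H\ge cD^n$.

**Lemma S.1 (The mean projector).** *Let $S$ be a product with factors $x_1,\dots,x_n$, and put $\tau_k=\sqrt D\langle x_k,a\rangle$. On the sphere, $(\bar QS)(a)$ and $(\Pi S)(a)$ are polynomials in $\tau_1,\dots,\tau_n$, of degree at most one in each variable, with coefficients bounded by $C$. Their coefficients of $\tau_1\cdots\tau_n$ are $1-O(K/D^n)$ and $1$, respectively.*

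*Proof.* The space $\mathbb V$ is the sum of the spaces of spherical harmonics of degrees $n,n-2,\dots$. These are inequivalent irreducible representations of the orthogonal group. Thus $\bar P$ acts on each as a scalar in $[0,1]$. On $\mathcal H$ the scalar is at most $K/\dim\mathcal H$, because $\operatorname{tr}\bar P=K$.

Let $L$ be the spherical Laplacian divided by $D$. Its eigenvalues in degrees $j\le n$ are $\mu_j=-j(j+D-2)/D$. They are bounded and separated by at least $1/2$. By Lagrange interpolation, each harmonic projector is a polynomial in $L$ with bounded degree and coefficients. For $\tau_I=\prod_{k\in I}\tau_k$ we have
$$L\tau_I=\mu_{|I|}\tau_I+2\sum_{\{k,k'\}\subseteq I}\langle x_k,x_{k'}\rangle\,\tau_{I\setminus\{k,k'\}}.$$
This action is triangular with bounded entries. Applying it to $S(a)=\tau_1\cdots\tau_n$ proves the lemma. $\square$

In particular, for unit vectors $x$ and $a$,
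$$(\bar QS_x)(a)=\psi(\sqrt D\langle x,a\rangle).$$
The polynomial $\psi$ does not depend on $x$. It has degree $n$, the parity of $n$, bounded coefficients, and leading coefficient $1-o(1)$. We put
$$\varphi=\psi^2,\qquad\gamma=\mathbb E\varphi(N),\quad N\sim N(0,1).$$

The next lemma is the usual decoupling argument for Gram matrices, as in [13, Thm. 5.62]. For vectors with independent entries, sharper bounds on $\lambda$ appear in [9].

**Lemma S.2.** *Let $W$ be a fixed orthogonal projector on $\mathbb V$, and let $\nu\ge D^{-n}$ satisfy $\|WS\|_{L^2}^2\le\nu\|S\|^2$ for all $S$. Let $y_1,\dots,y_m$ be independent and uniform, with $m\le1/\nu$. Then the off-diagonal part of $\Gamma=(\langle Wy_j^n,Wy_k^n\rangle)_{jk}$ has norm $\prec\sqrt{m\nu}$.*

*Proof.* The vectors $Wy_j^n$ have norm at most one and second moment matrix at most $\nu\,\mathrm{Id}$. Fix $I\subseteq\{1,\dots,m\}$. By (F3), $\|\Gamma_{I,I}\|\prec1$. Given $(y_j)_{j\in I}$, the columns of $\Gamma_{I,I^c}$ are independent, with second moment matrices at most $\nu\Gamma_{I,I}$. Their squared norms are $\prec m\nu$ by (F1). Truncating the columns and applying (F3) gives $\|\Gamma_{I,I^c}\|^2\prec m\nu$.

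The off-diagonal part of $\Gamma$ is four times the average over $I$ of these blocks, padded with zeros. Each block has norm at most $m$. By Markov's inequality, w.o.p. at most a fraction $D^{-2n}$ of the blocks violate the bound above. $\square$

**Lemma S.3.** *W.o.p. the configuration is* regular*, meaning that the following hold.*

- (a) $\lambda\ge1-\ell^C\eta$.
- (b) $|t_j(a_i)|\le\ell$ *for $i\ne j$, and $\|A\|^2\le3K/D$.*
- (c) *For all $\|x\|\le1$, we have $|J(x)|\le D$ and $\sum_{j\in J(x)}t_j(x)^2\le(1+o(1))D$.*
- (d) *For all $S\in\mathbb V$, we have $K\|S\|_{L^2}^2\le2\sum_iS(a_i)^2+4\ell^2\|S\|^2$.*
- (e) *For all $S\in\mathbb V$, we have $\sum_i\|\nabla(QS)(a_i)\|^2\le C\ell^2D\|S\|^2$.*

*Proof.* The matrix $G$ dominates the Gram matrix of the tensors $\Pi a_i^n$. By Lemma S.1, the diagonal entries of the latter are $D^{-n/2}(\Pi S_{a_i})(a_i)=1-O(D^{-1/2})$. The second moment matrix of $\Pi a_i^n$ is a multiple of $\Pi$ with trace at most one. So Lemma S.2 applies with $\nu=1/\dim\mathcal H$ and gives (a).

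Parts (b) and (d) follow from (F2) and (F3). By (F5), any $\lceil D\ell^{-3/2}\rceil$ of the numbers $t_j(x)^2$ sum to at most $(1+o(1))D$. They cannot all exceed $\ell^2$, so $J(x)$ has fewer elements than this. This gives (c).

Finally, (F1) and (F3) give
$$\sum_i\|\nabla U(a_i)\|^2\le CKD\|U\|_{L^2}^2+C\ell^2\|U\|^2\qquad\text{for all }U\in\mathbb V.$$
Take $U=QS$, which vanishes at every $a_i$, and use (d) to obtain (e). $\square$

Averaging the last identity of (S.2) over $i$ and using (S.1) gives $0\preceq\bar P_k-\bar P_{k-1}\preceq(3/k)\mathrm{Id}$. The coefficients of $\psi_k$ are bounded linear combinations of the eigenvalues of $\bar Q_k$. Hence
$$|\gamma_k-\gamma_{k-1}|\le C/K.\tag{S.3}$$

**Proof of Lemma 2.** The upper bound follows from (S.1), Lemma S.3(a) and $\mathbb Et_1(x)^{2n}\le(2n-1)!!$.

For the lower bound, the average of $F$ over the sphere is $\sum_k\|U_k\|_{L^2}^2$, where $U_1,\dots,U_K$ is an orthonormal basis of $\mathcal A$. For standard Gaussian $g$, the top Hermite component of $\langle U_k,g^n\rangle$ has variance $n!$. Thus $\|U_k\|_{L^2}^2\ge n!/\mathbb E\|g\|^{2n}=(n!-o(1))D^{-n}$.

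For $n=2$ we have $\|U_k\|_{L^2}^2=(2+(\operatorname{tr}U_k)^2)/(D(D+2))$, and $\sum_k(\operatorname{tr}U_k)^2\le D=o(K)$ by Bessel's inequality. $\square$

**Lemma S.4 (Fixed tensors).** *Let $S,T$ be deterministic admissible tensors.*

- (a) *For each $i$, we have $\sigma_i(S)\prec1$ and $\|\nabla(QS)(a_i)\|\prec\sqrt D$.*
- (b) $\mathbb E\|(P-\bar P)S\|_\infty^2\le\ell^CD$ *and* $\mathbb E\langle T,(P-\bar P)S\rangle^2\le\ell^CK$.

*Proof.* (a) We first show that $\|QS\|_{L^2}\prec1$. If $S$ is a product, then $\|S\|_{L^2}\le C$ and $(PS)(a_i)=S(a_i)\prec1$. By (S.1), $\|PS\|^2\prec K$, and Lemma S.3(d) gives $\|PS\|_{L^2}\prec1$. If $S=S_*$, the same lemma gives
$$K\|QS_*\|_{L^2}^2\le4\ell^2\|QS_*\|^2=4\ell^2\langle QS_*,S_*\rangle\le4\ell^2K\|QS_*\|_{L^2}.$$
This proves the claim in both cases.

Apply the claim to the configuration without $a_i$. By independence and (F1), $(Q_{-i}S)(a_i)\prec1$ and $\|\nabla(Q_{-i}S)(a_i)\|\prec\sqrt D$. Now use (S.2), together with $QS=Q_{-i}S-\sigma_i(S)b_i$ and $\|\nabla b_i(a_i)\|\le n$.

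(b) We use the Maurey–Pisier interpolation argument [11]. Take two independent configurations, and join their $i$-th vectors by the shortest geodesic $a_i(s)$, $0\le s\le1$, run at constant speed. By rotational invariance, $A(s)$ has the law of $A$ for each $s$. Given $A(s)$ and the speeds, which are at most $\pi$, the velocities $\dot a_i$ have independent uniform tangent directions. Differentiating the projector gives
$$\langle T,\dot PS\rangle=\sum_i\big\langle\dot a_i,\ \sigma_i(S)\nabla(QT)(a_i)+\sigma_i(T)\nabla(QS)(a_i)\big\rangle.$$
Conditionally, this is sub-Gaussian with variance proxy
$$\frac CD\sum_i\Big(\sigma_i(S)^2\|\nabla(QT)(a_i)\|^2+\sigma_i(T)^2\|\nabla(QS)(a_i)\|^2\Big).$$
For admissible $T$, the proxy is $\prec K$ by part (a). By part (a), (S.1) and Lemma S.3(e), it is $\prec1$ simultaneously for all $T\in\mathbb V$ with $\|T\|\le1$. By (F1), $\|\dot PS\|_\infty$ is at most twice the maximum of $|\langle y^n,\dot PS\rangle|$ over a fixed net of $C^D$ points $y$. So the conditional mean of $\|\dot PS\|_\infty^2$ is $\prec D$.

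To integrate along the path, replace $P$ by $\chi(\lambda)P$. Here $\chi$ is a Lipschitz cutoff equal to $0$ below $1/4$ and to $1$ above $1/2$. This changes nothing near regular configurations, and it bounds the derivative by $D^C$ everywhere. For either seminorm in (b), Jensen's inequality bounds the mean square deviation from the mean by the mean square difference between the two endpoints. That is in turn at most the integral over $s$ of the mean square derivative, which we have just bounded. $\square$

## D Technical tools

The first tool makes the comparison of $P$ with $\bar P$ uniform over admissible tensors.

**Proposition S.5 (Tool #1).** *There is $R=\ell^C(KD)^{1/4}$ such that, w.o.p.,*
$$|\langle S,(P-\bar P)T\rangle|\le(1+o(1))\,(h(S)+R)(h(T)+R)\quad\text{for all admissible }S,T,\tag{S.4}$$
$$\|\sigma(S_x)\|^2\le K(\gamma+\ell^C\eta)\quad\text{for all }x\in\Omega.\tag{S.5}$$

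We call a regular configuration *good* if it satisfies (S.4) and (S.5).

*Proof.* *Finding a nearby typical configuration.* Primes refer to a second configuration $A'$. Call $A'$ *typical* for $(S,T)$ if it is regular, if $|t'_j(x)|\le2\ell$ for all $j$ and all factors $x$ of $S$ and $T$, and if for $U\in\{S,T\}$
$$\max_j|\sigma_j'(U)|\le\ell^C,\qquad\|(P'-\bar P)U\|_\infty\le\ell^C\sqrt D,\qquad|\langle S,(P'-\bar P)T\rangle|\le\ell^C\sqrt K.$$
When $S=T=S_x$ with $\|x\|=1$, we also require $\|\sigma'(S_x)\|^2\le K(\gamma+\ell^C\eta)$.

For fixed $(S,T)$, a random configuration is typical with probability at least $1/2$. Apart from the last requirement, this follows from Lemmas S.3 and S.4 and Markov's inequality. For the last requirement, (S.2) gives
$$d_i\sigma_i(S_x)=\psi_{K-1}(t_i(x))-D^{-n/2}\langle S_x,(P_{-i}-\bar P_{K-1})S_{a_i}\rangle.$$
The second term has mean square at most $\ell^CK/D^n$, by Lemma S.4(b) applied conditionally on $a_i$. The sum $\sum_i\psi_{K-1}(t_i(x))^2$ has variance $O(K)$. Its mean is $K(\gamma+O(1/D))$, by (S.3) and because fixed moments of $t_i(x)$ are Gaussian up to $O(1/D)$. Since $d_i\ge1-\ell^C\eta$, the inequalities of Markov and Chebyshev give the requirement.

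Now let the factors range over $D^{-3n}$-nets of the ball and of the sphere. This gives at most $e^{CD\ell}$ pairs $(S,T)$. By (F2) with $r=\ell$ and a union bound, w.o.p. $A$ is within distance $\ell$ of a typical configuration for each such pair. Moving the factors by $D^{-3n}$ changes the quantities above by $O(1/D)$. After enlarging the bounds slightly, we conclude that w.o.p. *every* admissible pair has a typical $A'$ with
$$\sum_j\delta_j^2\le\ell^2,\qquad\delta_j=\|a_j-a_j'\|.$$

*Comparing the two projectors.* Assume that $A$ is regular, and fix $S,T$ and such an $A'$. Put
$$p=Q'S,\qquad u=\sum_j\sigma'_j(S)\big(a_j^n-(a_j')^n\big),$$
and define $q,v$ in the same way from $T$. Then
$$S=\sum_j\sigma'_j(S)a_j^n+(p-u).\tag{S.6}$$
Therefore $\langle S,QT\rangle=\langle p-u,Q(q-v)\rangle$, while $\langle S,Q'T\rangle=\langle p,q\rangle$. Subtracting gives
$$\langle S,(P-P')T\rangle=\langle P(p-u),P(q-v)\rangle+\langle p,v\rangle+\langle u,q\rangle-\langle u,v\rangle.\tag{S.7}$$

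We first estimate $u$. We have
$$a_j^n-(a'_j)^n=n\operatorname{Sym}\big((a_j')^{n-1}\otimes(a_j-a_j')\big)+O(\delta_j^2).$$
By Lemma S.3(b) and $K\le D^n$, the Gram matrix of the tensors $(a'_j)^{n-1}$ has norm at most $1+K(\ell/\sqrt D)^{n-1}\le\ell^C\sqrt{KD}$. The linear terms thus contribute at most $\ell^C(KD)^{1/4}(\sum_j\delta_j^2)^{1/2}$ to $\|u\|$, and the remainders contribute at most $\ell^C\sum_j\delta_j^2$. Hence $\|u\|\le\ell^C(KD)^{1/4}$.

Next we estimate the values $p(a_j)$. We have $p(a_j')=0$ and $p=\bar QS-(P'-\bar P)S$. The last term is $\ell^C\sqrt D$-Lipschitz by (F1). For products, $\bar QS$ is described by Lemma S.1, and $\bar QS_*$ is constant on the sphere. It follows that
$$|p(a_j)|\le\ell^C\sqrt D\,\delta_j\quad(j\notin J(S)),\qquad|p(a_j)-(\bar QS)(a_j)|\le\ell^C(1+\sqrt D\,\delta_j)\quad(j\in J(S)).$$
Since $|J(S)|\le nD$, the vector $(p(a_j))_j$ is the sum of a vector of norm $h(S)$ supported on $J(S)$ and a vector of norm at most $\ell^C\sqrt D$.

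Now use (S.1) and the identity $\langle p,v\rangle=\sum_j\sigma_j'(T)p(a_j)$. For a suitable $R_0=\ell^C(KD)^{1/4}$, we obtain
$$\|u\|\le R_0,\qquad\|P(p-u)\|\le\lambda^{-1/2}(h(S)+R_0),\qquad|\langle p,v\rangle|\le R_0h(S)+R_0^2.$$
The same bounds hold with $S$ and $T$ exchanged. Hence (S.7) is at most $\lambda^{-1}(h(S)+2R_0)(h(T)+2R_0)$ in absolute value. Adding $|\langle S,(P'-\bar P)T\rangle|\le R_0^2$ proves (S.4) with $R=3R_0$.

Finally, let $x\in\Omega$, so that $h(S_x)=0$. By (S.6) and (S.1),
$$\|\sigma(S_x)-\sigma'(S_x)\|=\|\sigma(p-u)\|\le2R_0\le\ell^C\eta\sqrt K.$$
This proves (S.5). $\square$

The second tool describes the effect of new components. For unit vectors $x,a$ we have
$$(QS_x)(a)=\psi(\sqrt D\langle x,a\rangle)+e(x,a),\qquad e(x,a):=D^{-n/2}\langle S_x,(\bar P-P)S_a\rangle.$$

**Proposition S.6 (Tool #2).** *Fix a good configuration, a nonempty compact set $Z\subseteq\Omega$, and $m\le D$. Add independent uniform components $a_{K+1},\dots,a_{K+m}$. Then*
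$$\max_{x\in Z}\sum_{j=1}^m|e(x,a_{K+j})|\prec\eta\big(m+\sqrt m\,w(Z)\big).\tag{S.8}$$
*Moreover, w.o.p. every $x\in Z\cap\Omega_{K+m}$ satisfies*
$$H_{K+m}(x)\ge H(x)+\sum_{j=1}^m\varphi(t_{K+j}(x))-\ell^C\eta\big(m+\sqrt m\,w(Z)\big).\tag{S.9}$$

*Proof.* Let $x\in\mathcal B$ and $\|z\|=1$. The derivative of $S_x$ in direction $z$ is $nS$, where $S$ is the product with factors $x,\dots,x,z$. By Lemmas S.1 and S.3(c),
$$h(S)^2\le C\ell^{2n-2}\sum_{j\in J(z)}t_j(z)^2\le C\ell^{2n-2}D\le R^2.$$
So (S.4) bounds the mixed derivative of $e$ on $\mathcal B\times\mathcal B$:
$$\|\partial_x\partial_ae\|\le CR^2D^{-n/2}\le\ell^C\eta\sqrt D.$$
For uniform $a$ we have $\mathbb E_ae(x,a)=K^{-1}\langle S_x,(\bar P-P)S_*\rangle$. By (S.4) again, the gradient of this function on $\mathcal B$ has norm at most $CR^2/K\le\ell^C\eta$.

Take $x,x'\in\mathcal B$ and let $f=e(x,\cdot)-e(x',\cdot)$. Since $\mathcal B$ is convex, $f$ is $\ell^C\eta\sqrt D\|x-x'\|$-Lipschitz on $\Omega$, and $|\mathbb Ef|\le\ell^C\eta\|x-x'\|$. Extend $f|_\Omega$ to the sphere with the same Lipschitz constant. Both $f$ and the extension are bounded by $D^C\|x-x'\|$, and they agree w.o.p. Their means therefore differ by at most $D^{-\omega(1)}\|x-x'\|$. Writing $\tilde e(x,a)=e(x,a)\mathbf 1\{a\in\Omega\}$, we obtain from (F2)
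$$\|\tilde e(x,a)-\tilde e(x',a)\|_{\psi_2}\le\ell^C\eta\|x-x'\|.$$
The choice $x'=0$ gives $\|\tilde e(x,a)\|_{\psi_2}\le\ell^C\eta$.

The process $\sum_j|\tilde e(x,a_{K+j})|$ thus has mean at most $\ell^C\eta m$, and it is $\prec\eta m$ at any one point. After centering, its increments have sub-Gaussian norm at most $\ell^C\eta\sqrt m\|x-x'\|$. Since all new components lie in $\Omega$ w.o.p., (F4) gives (S.8).

The difference $H_{K+m}(x)-H(x)$ is the squared norm of the projection of $S_x$ onto the span of the tensors $Qa_{K+j}^n$. If $\Gamma$ is their Gram matrix, then
$$H_{K+m}(x)-H(x)\ge\|\Gamma\|^{-1}\sum_j(QS_x)(a_{K+j})^2.$$
By Lemma S.3(d), Lemma S.2 applies with $W=Q$ and $\nu=4\ell^2/K$. Hence $\|\Gamma\|\le1+\ell^C\eta$ w.o.p. For $|t|\le\ell$ we have $\varphi(t)\le C\ell^{2n}$ and $(\psi(t)+e)^2\ge\varphi(t)-C\ell^n|e|$. Together with (S.8), this proves (S.9). $\square$

The third tool turns width into a gain. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, with $m\le D$. A *selection* from $Z$ is a random point $x=x(g_1,\dots,g_m)\in Z$ such that $\max_j|\langle g_j,x\rangle|\le\ell/2$ w.o.p. Its *gain* is
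$$\mathbb E\sum_{j=1}^m\big(\varphi(\langle g_j,x\rangle)-\gamma\big).$$

**Proposition S.7 (Tool #3).** *There is $B=B(n)\ge1$ such that the following hold for every nonempty compact set $Z=-Z\subseteq\mathbb S^{D-1}$ of width $w$.*

- (a) *If $B\sqrt m\le w\le2B\sqrt m$, some selection has gain at least $m$.*
- (b) *If $w\ge2$ and $m\ge Bw^4$, some selection has gain at least $c\sqrt m$.*

*Proof.* (a) Let $y=m^{-1/2}\sum_jg_j$. Let $x$ maximize $\langle y,\cdot\rangle$ over $Z$, and put $Y=\langle y,x\rangle$. The vector $g_j-y/\sqrt m$ is independent of $y$. So given $y$, the variable $\langle g_j,x\rangle$ is Gaussian with mean $Y/\sqrt m$ and variance $1-1/m$. As $Y$ is a $1$-Lipschitz function of $y$ with mean $w$, the point $x$ is a selection. Since $\varphi(t)\ge t^2-C$, we have $\mathbb E\varphi(\langle g_j,x\rangle)\ge B^2-C\ge\gamma+1$ for large $B$.

(b) Fix $x_0\in Z$ and a small constant $r=r(n)>0$.

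*Case 1: some $x_1\in Z$ has $1-\langle x_0,x_1\rangle^2\ge r^2$.* Select whichever of $x_0,x_1$ gives the larger sum. The gain is $\frac12\mathbb E|\Xi|$, where
$$\Xi=\sum_j\big(\varphi(\langle g_j,x_0\rangle)-\varphi(\langle g_j,x_1\rangle)\big).$$
The Hermite component of degree $2n$ gives $\mathbb E\Xi^2\ge cm(1-\langle x_0,x_1\rangle^{2n})\ge cmr^2$. By (F1), $\mathbb E|\Xi|\ge cr\sqrt m$.

*Case 2: there is no such point.* Let $Z_+=\{x\in Z:\langle x,x_0\rangle>0\}$. This set is compact and $Z=Z_+\cup-Z_+$. Put
$$\tau_j=\langle g_j,x_0\rangle,\qquad s_j=\operatorname{sign}\varphi'(\tau_j),\qquad y=m^{-1/2}\sum_js_j(g_j-\tau_jx_0).$$
The vectors $s_j(g_j-\tau_jx_0)$ are independent standard Gaussians in $x_0^\perp$, and they are independent of $(\tau_j)_j$.

Let $x$ maximize $\langle y,\cdot\rangle$ over $Z_+$. Put $Y=\langle y,x\rangle$ and $\rho=\langle x,x_0\rangle$. Then $Y\ge0$, since $x_0\in Z_+$. Splitting a Gaussian vector along $x_0$ and $x_0^\perp$ gives $\mathbb EY\le w\le1+2\mathbb EY$. Hence $\mathbb EY\ge1/2$, and Gaussian concentration gives $\mathbb EY^k\le Cw^k$ for $k\le2n$.

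As in (a),
$$\langle g_j,x\rangle=\xi_j+\frac{s_jY}{\sqrt m},\qquad\xi_j=\rho\tau_j+\sqrt{(1-\rho^2)(1-1/m)}\;N_j,$$
where, given $y$, the variables $\tau_j$ and $N_j$ are independent standard Gaussians. In particular, $x$ is a selection. Given $y$, the variable $\xi_j$ is a centered Gaussian of variance $1-O(1/m)$, and $\xi_j-\tau_j$ has standard deviation $O(r)$. For small $r$, it follows that
$$\mathbb E[\varphi(\xi_j)\mid y]=\gamma+O(1/m),\qquad\mathbb E[s_j\varphi'(\xi_j)\mid y]\ge\mathbb E|\varphi'(\tau_j)|-Cr\ge c.$$
Expand $\varphi$ to first order at $\xi_j$. The remainder has mean $O(w^2/m)$. Summing over $j$, the gain is at least $c\sqrt m-Cw^2$. This is at least $c\sqrt m/2$ for large $B$. $\square$

## E Proof of Theorem 3

Put
$$M=\max_\Omega H,\qquad Z_\Delta=\{x\in\Omega:H(x)\ge M-\Delta\}.$$
The sets $Z_\Delta$ are compact and symmetric, and $0\le M\le D^n$.

### E.1 Width of the near-maximizers

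**Proposition S.8.** *With probability at least $1-\ell^C\eta$,*
$$w(Z_\Delta)\le C\sqrt\Delta\quad\text{for all }\Delta\ge1,\qquad\text{and}\qquad w(Z_{\ell^{2n+1}})<2.$$

*Proof.* For $m\le D$, add $m$ independent components and set
$$\Lambda_m=\mathbb E[M_{K+m}\mid A]-M-m\gamma.$$

*Upper bound on the mean.* Consider $k$ components, where $K<k\le K+m$, and let $x$ maximize $H_k$ over $\Omega_k$. The point $x$ remains feasible when any one component is removed. By (S.2), removing $a_i$ lowers the constrained maximum by at most $\sigma_i(S_x)^2$. Average over $i\le k$, and use exchangeability, (S.5) and (S.3). This gives
$$\mathbb EM_k-\mathbb EM_{k-1}\le\gamma+\ell^C\eta.$$
Summing over $k$, we obtain $\mathbb E\Lambda_m\le\ell^C\eta m$.

*Lower bound for good configurations.* Write $a_{K+j}=g_j/\|g_j\|$ with $g_j$ standard Gaussian. Fix a good $A$, a compact set $Z\subseteq Z_\Delta$ with $w(Z)\le2B\sqrt m$, and a selection $x$ from $Z$. W.o.p. we have $\sqrt D/\|g_j\|=1+O(\ell/\sqrt D)$ for all $j$. So w.o.p. $x\in\Omega_{K+m}$ and $|\varphi(t_{K+j}(x))-\varphi(\langle g_j,x\rangle)|\le\ell^C\eta$. On this event $M_{K+m}\ge H_{K+m}(x)$. Taking expectations in (S.9) gives
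$$\Lambda_m\ge\operatorname{gain}(x)-\Delta-\ell^C\eta m.\tag{S.10}$$

Taking $Z$ to be a single maximizer shows that $\Lambda_m\ge-\ell^C\eta m$ for every good $A$. We may therefore apply Markov's inequality to $\Lambda_m+\ell^C\eta m$ on the event that $A$ is good. With probability at least $1-\ell^C\eta$, the configuration is good and $\Lambda_m\le m\ell^{-2n-3}$ for every power of two $m\le D$. On this event, (S.10) gives
$$\operatorname{gain}(x)\le\Delta+2m\ell^{-2n-3}\tag{S.11}$$
for all such $m$, all $\Delta\geq 0$, and all selections as above.

*Bounding the widths.* Let $\Delta\ge1$ and suppose that $w(Z_\Delta)\ge B$. Choose a power of two $m$ with $B\sqrt m\le w(Z_\Delta)\le2B\sqrt m$. Then $m\le D$, because every subset of the sphere has width at most $\sqrt D$. Proposition S.7(a) and (S.11) give $m\le2\Delta$. This proves the first claim.

Now let $\Delta=\ell^{2n+1}$, and choose a power of two $m\in[\ell^{4n+4},2\ell^{4n+4}]$. By the first claim, $m\ge Bw(Z_\Delta)^4$ for large $D$. If $w(Z_\Delta)\ge2$, then Proposition S.7(b) and (S.11) give $c\ell^{2n+2}\le5\ell^{2n+1}$. This is false for large $D$. $\square$

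### E.2 Completing the proof

Let $Z^i_\Delta=\{x\in\Omega_{-i}:H_{-i}(x)\ge M_{-i}-\Delta\}$. For fixed $\Delta$, this set is independent of $a_i$. W.o.p. the following hold for all $i$ and all powers of two $\Delta\in[1,4D^n]$:

1. Some maximizer of $H_{-i}$ over $\Omega_{-i}$ lies in $\Omega$. Hence $M\ge M_{-i}$.
2. $w(Z^i_\Delta)\le w(Z^i_\Delta\cap\Omega)+1$.
3. $\max_{x\in Z_\Delta^i}|t_i(x)|\le2w(Z_\Delta^i)+\ell/4$.
4. $\max_{x\in Z_\Delta^i}|e_{-i}(x,a_i)|\le\ell^C\eta\,(1+w(Z_\Delta^i))$.

Item 1 holds because $|t_i(x)|\le\ell$ w.o.p. for any $x$ independent of $a_i$, and because $H\ge H_{-i}$. For item 2, let $x(g)$ maximize $\langle g,\cdot\rangle$ over $Z^i_\Delta$, where $g$ is an independent standard Gaussian. On the event of item 1, the two widths differ by at most $2\mathbb E_g[\|g\|\mathbf 1\{|t_i(x(g))|>\ell\}]$. The mean of this quantity over $a_i$ is $D^{-\omega(1)}$, so Markov's inequality applies. Item 3 follows from (F2), since the left side is $\sqrt D$-Lipschitz in $a_i$ and has mean at most $2w(Z^i_\Delta)$. Item 4 is (S.8) with $m=1$, for the configuration without $a_i$.

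Assume that these four items hold, that $A$ is good, and that Proposition S.8 applies. Fix $i$, and let $\Delta$ be the least power of two with
$$\Delta\ge1+\max_{x\in Z_1}\big(H(x)-H_{-i}(x)\big).$$
For $x\in Z_1$, item 1 gives $H_{-i}(x)\ge M-\Delta\ge M_{-i}-\Delta$. The first of these inequalities also shows that $M_{-i}\ge M-\Delta$. Using $H\ge H_{-i}$ once more, we obtain
$$Z_1\subseteq Z^i_\Delta\cap\Omega\subseteq Z_{2\Delta}.$$
By item 2 and Proposition S.8,
$$w(Z^i_\Delta)\le w(Z_{2\Delta})+1\le C\sqrt\Delta.\tag{S.12}$$

For $x\in Z_1$ we have $|t_i(x)|\le\ell$. Hence (S.2), item 4 and (S.12) give
$$H(x)-H_{-i}(x)=\frac{\big(\psi_{K-1}(t_i(x))+e_{-i}(x,a_i)\big)^2}{d_i}\le C\ell^{2n}+\ell^C\eta^2\Delta.$$
By minimality of $\Delta$, we get $\Delta/2\le1+C\ell^{2n}+\Delta/4$. Thus $2\Delta\le\ell^{2n+1}$ for large $D$. The second claim of Proposition S.8 now improves (S.12) to $w(Z^i_\Delta)\le3$. By item 3,
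$$|t_i(x)|\le6+\ell/4\le\ell/2\qquad\text{for all }x\in Z_1.$$

This holds for every $i$, which is the first assertion of the theorem. In particular, a maximizer $x^*$ over $\Omega$ is an interior point of $\Omega$. It is therefore a local maximum on the sphere, and it is not one of the $\pm a_i$. Since $h(S_{x^*})=0$, (S.4) gives $|H(x^*)-\bar H|\le2R^2$. This is the stated bound on its value. $\square$

**Proof of Corollary 4.** The map (2) is continuous and fixes every critical point. The compact set $Z_0$ consists of critical points and lies in the interior of $\Omega$. The compact sets $Z_\Delta$ decrease to $Z_0$ as $\Delta\downarrow0$. So for small $\Delta>0$, the map sends $Z_\Delta$ into $\Omega$. As it does not decrease $F$, it sends $Z_\Delta$ into itself. The set $Z_\Delta$ has nonempty interior, which proves part 1.

For part 2, the function $\|\hat Px^n\|^2$ differs from $F$ by at most $D^{-n}/2$. Its maximizers over $\Omega$ therefore lie in $Z_1$, which is contained in the interior of $\Omega$. $\square$

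## F Proof of Theorem 5

Assume that $A$ and all configurations with one component removed are good. This holds w.o.p. Let $x$ be a second-order critical point, and choose $i$ to maximize $|t_i(x)|$. Replacing $x$ by $-x$ if necessary, put
$$y=a_i,\qquad t=t_i(x)\ge0,\qquad\zeta=\langle x,y\rangle,\qquad X=Dt^{2n-2}.$$

### F.1 Lower bound on the largest correlation

By Lemmas S.1 and S.3(c),
$$h(S_x)^2\le(1+o(1))\sum_{j\in J(x)}t_j(x)^{2n}\le(1+o(1))X.$$
If $X\le\ell R^2$, then (S.4) gives $H(x)\le\bar H+C\ell R^2$, so $x$ lies below the level in the theorem. We may thus assume that $X>\ell R^2$. Then $R=o(\sqrt X)$. Also $t^{2n-2}\ge\sqrt{K/D}$, so $t\ge\ell^2$.

By (S.2) and Lemma S.4(a), we have $\bar H-\bar H_{K-1}\le\ell^C=o(X)$. Hence (S.4) gives
$$H(x)-\bar H_{K-1}\le(1+o(1))X.\tag{S.13}$$

For $k=0,1,2$, let $U_k$ be the product with $n-k$ factors $x$ and $k$ factors $y$. For a symmetric operator $W$ on $\mathbb V$, write
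$$\Phi(W)=n\langle U_1,WU_1\rangle+(n-1)\langle U_0,WU_2\rangle.$$
Proposition 1 reads
$$\Phi(P)\le(1+2(n-1)\zeta^2)H(x).\tag{S.14}$$
We evaluate $\Phi$ on the three terms of
$$P=\bar P_{K-1}+(P_{-i}-\bar P_{K-1})+b_ib_i^\top/d_i.$$

*The mean.* By invariance, $\langle S_z,\bar P_{K-1}S_z\rangle=\bar H_{K-1}\|z\|^{2n}$ as polynomials in $z$. Differentiating twice at $z=x$ in direction $y$ gives
$$\Phi(\bar P_{K-1})=(1+2(n-1)\zeta^2)\bar H_{K-1}.$$

*The fluctuation.* In the configuration without $a_i$, Lemma S.3(b) gives $J_{-i}(y)=\emptyset$. So $h_{-i}(S_y)=0$ and $J_{-i}(U_k)\subseteq J(x)$. As above, $h_{-i}(U_0)^2\le(1+o(1))X$. For $k=1,2$, Lemma S.1 gives
$$h_{-i}(U_k)^2\le C\ell^2\sum_{j\in J(x)}t_j(x)^{2n-2}\le C\ell^2X/t^2=o(X).$$
By (S.4), $\Phi(P_{-i}-\bar P_{K-1})=o(X)$.

*The rank-one term.* We have
$$\langle b_i,U_k\rangle=(\bar Q_{K-1}U_k)(y)-D^{-n/2}\langle U_k,(P_{-i}-\bar P_{K-1})S_y\rangle.$$
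By Lemma S.1 and $\sqrt D\ge t\ge\ell^2$, the first term is $(1+o(1))t^{n-k}D^{k/2}$. By (S.4), the second is $O(D^{-n/2}R\sqrt X)=o(D^{-n/2}X)$. It is negligible, since $D^{-n/2}X=\zeta^{n-2}t^n\le t^{n-k}D^{k/2}$. As $d_i=1-o(1)$, we conclude that
$$\Phi(b_ib_i^\top/d_i)=(2n-1+o(1))X.$$

Substituting the three terms into (S.14) and using (S.13) gives
$$(2n-1-o(1))X\le(1+2(n-1)\zeta^2)\big(H(x)-\bar H_{K-1}\big)\le(1+2(n-1)\zeta^2)(1+o(1))X.$$
Hence $\zeta\ge1-o(1)$.

### F.2 Completing the proof

Write $x=y\cos\alpha+z\sin\alpha$, where $z\perp y$ is a unit vector and $0\le\alpha=o(1)$. The function $f(s)=F(y\cos s+z\sin s)$ is a trigonometric polynomial of degree at most $2n$ with values in $[0,1]$. Bernstein's inequality gives $|f'''|\le(2n)^3$. Since $Py^n=y^n$, we have $f'(0)=0$ and
$$f''(0)=2n^2\|P(y^{n-1}\otimes z)\|^2-2n.$$
By (S.1) and Lemma S.3(b),
$$\|P(y^{n-1}\otimes z)\|^2\le2\sum_{j\ne i}\langle a_j,y\rangle^{2n-2}\langle a_j,z\rangle^2\le6\ell^{2n-2}K/D^n=o(1).$$
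Therefore $f'(s)<0$ for $0<s\le c$. As $x$ is a critical point, $f'(\alpha)=0$. This forces $\alpha=0$, that is, $x=a_i$. $\square$
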